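# Neutral directions decide when nudging makes a Bayesian filter robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging modifies the transition kernel of a state-space model by a gradient step on the log-likelihood. Suitable steps are known to increase the marginal likelihood. We determine when they keep the filter near the true state. We study the exact filter for models with globally Lipschitz, exponentially detectable dynamics, isotropic Gaussian process noise, and linear observations with a Gaussian likelihood.

The main result concerns an ergodic deterministic signal, in the limit of small observation and model errors. The long-run filtering error stays of the order of these errors, in probability and however small the assumed process noise is relative to them, if and only if the linearised nudged dynamics has no zero Lyapunov exponent. Positive exponents are harmless, so the nudged model need not synchronise with the signal. Without nudging, the condition fails for every sampled flow off its equilibria. Every sufficiently weak nudge restores it if the state is fully observed, or if the flow is hyperbolic and the observation is a generic scalar one for which detectability holds.

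We also prove two finite-horizon results. Up to constants and an additive noise term, the cumulative squared error is equivalent to the rescaled negative log-evidence and to a shadowing cost. For small errors, its worst-case amplification is given sharply by a spectral gap.

## 1 Introduction

### 1.1 State space models

A state-space model (SSM) $\mathcal M=(\pi_0,K,g)$ consists of a prior, Markov kernels $K_t$ for a hidden state, and likelihoods $g_t$ built from the observations. Its Bayesian filter is optimal when the data come from the model. In practice the kernels have the wrong drift, and their noise is often too small to account for the discrepancy. The filter can then concentrate far from the true state.

### 1.2 Model misspecification

González, Akyildiz, Crisan and Míguez [1], building on [2], proposed to compose $K_t$ with a map $\alpha_t$ that increases $g_t$. They proved that, for a fixed finite data set, some step sizes give the nudged model $\mathcal M^\alpha$ an evidence at least as large as that of $\mathcal M$. Their experiments show that a constant gradient step can rescue a filter that has lost track of the state. Their theorem does not bound the estimation error or identify the steps that work.

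Time-uniform perturbation bounds for filters are given in [3, 4, 5]. In particular, Del Moral and Gerber [4] bound the distance between the nudged and the original filter for small steps. The discrete-time bounds [3, 4] use a one-step discrepancy in total variation. This discrepancy is not small when the error in the drift exceeds the process noise, which is the case studied here. Accuracy of the well-specified filter for chaotic signals was proved by Sanz-Alonso and Stuart [6].

Nudging without a Bayesian update is analysed through synchronisation [7, 8], also under model error [9]. The criterion of Pecora and Carroll [7] is that all Lyapunov exponents of the driven system, called conditional exponents, be negative.

The closest precedent for our criterion is linear. Kalman filters with too little process noise can diverge [10]. For a detectable time-invariant system, the Riccati equation has a stabilising solution exactly when the noise reaches every mode on the unit circle [11]. Riccati equations with stationary coefficients are studied in [12]. Their relation to Lyapunov exponents is developed in [13] for perfect models and in [14] for correctly specified additive noise. We are not aware of a necessary and sufficient robustness condition for the nonlinear nudged filter.

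### 1.3 Contributions

We consider the gradient nudging of [1] with a constant, nondegenerate step. The model has linear observations, isotropic Gaussian noise and Lipschitz, exponentially detectable dynamics. The process noise is $\eta\le1$ times the observation noise level $r$.

- **Evidence measures accuracy** (Theorem 3.1). For any true path and any data, the cumulative squared error, $-r^2$ times the log-evidence, and a deterministic shadowing cost are equivalent, up to constants and an additive noise term. Deterministic kernels are included.

- **A sharp amplification law** (Theorem 3.2). For smooth dynamics and sufficiently small errors, the worst-case amplification of squared errors is of order $1+(m_T^2+\eta^2)^{-1}$. Here $m_T$ is a spectral gap of the linearised nudged dynamics.

- **The robustness criterion** (Theorem 3.3, the main result). Let the signal be ergodic and deterministic, let the model error be of order $r$, and let $r\to0$. The long-run error is $O(r)$ in probability, uniformly in $\eta\in(0,1]$, if and only if no conditional Lyapunov exponent is zero. No uniform hyperbolicity is assumed.

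- **Weak nudging suffices** (Corollaries 3.4 and 3.5). In this sense the unnudged filter of a sampled flow, off its equilibria, is never robust. All small positive steps are robust under full observation. The same holds for hyperbolic flows and almost every scalar observation, whenever that observation is detectable.

The Bayesian update controls the expanding directions by itself, and the contracting directions need no control. Nudging only has to remove the neutral ones.

### 1.4 Outline of the paper

Section 2 describes the models. Section 3 states the results, and Section 4 applies them to a linear model and to the Lorenz 63 system. Section 5 concludes. The theorems are proved in Appendices A–D.

### 1.5 Summary of notation

- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. For a sequence $u$, $\|u\|_2^2=\sum_t|u_t|^2$ and $\|u\|_\infty=\max_t|u_t|$.
- $\pi(\varphi)$ is the integral of $\varphi$ with respect to $\pi$, and $d_{BL}\le2$ is the bounded Lipschitz distance.
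- $a\lesssim b$ means $a\le cb$. Unless stated otherwise, $c$ depends only on the constants $L,D,\rho$ and $\|M^{-1}\|$ of Section 2. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Background and problem statement

### 2.1 State space models

The true states are $x_0,x_1,\ldots\in\mathbb R^d$ and the observations are $y_t=Cx_t+v_t$, where $\|C\|=1$. The model used for inference is
$$
\pi_0=\mathcal N(\bar x_0,r^2I),\qquad K_t(x,\cdot)=\mathcal N(f_t(x),\eta^2r^2I),\qquad g_t(x)=e^{-|y_t-Cx|^2/(2r^2)},
$$
with $r>0$, $\eta\in[0,1]$ and arbitrary $\bar x_0$. The model errors are $e_t=x_t-f_t(x_{t-1})$. We set $e_0=x_0-\bar x_0$ and $v_0=0$.

**Assumption 1.** The maps $f_t$ are $L$-Lipschitz, with $L\ge1$. There are $D\ge1$ and $\rho\in(0,1)$ such that, for any sequences $z,z'$ and any $k\le n$,
$$
|u_n|^2\le D\Big[\rho^{n-k}|u_k|^2+\sum_{s=k+1}^n\rho^{n-s}\big(|\Delta_s|^2+|Cu_s|^2\big)\Big],
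$$
where $u=z-z'$ and $\Delta_s=u_s-f_s(z_{s-1})+f_s(z'_{s-1})$.

This is exponential detectability, as used in optimisation-based estimation [15]. The inequality is automatic if $C=I$. It also holds if the maps $(I-GC)f_t$ are uniform contractions for some matrix $G$ and some norm, as one sees by writing $u_s=(I-GC)u_s+GCu_s$.

### 2.2 Nudged filter and Bayesian evidence

The gradient nudging map of [1], with step $\gamma r^2$, is
$$
\alpha_t(x)=x+\gamma r^2\nabla\log g_t(x)=Mx+\gamma C^{\mathsf T}y_t,\qquad M=I-\gamma C^{\mathsf T}C .
$$
Throughout, $\gamma\in[0,2)$ and $M$ is invertible. The value $\gamma=0$ gives the original model. We have $\|M\|\le1$, and $z=\alpha_t(x)$ satisfies
$$
z-x=\gamma M^{-1}C^{\mathsf T}(y_t-Cz),\qquad |y_t-Cz|\le|y_t-Cx|. \tag{1}
$$
The nudged model $\mathcal M^\alpha$ is the chain
$$
X_0\sim\pi_0,\qquad X_t=\alpha_t\big(f_t(X_{t-1})+\eta rW_t\big),\qquad W_t\ \text{i.i.d. }\mathcal N(0,I),
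$$
weighted by the likelihoods $g_t$. Its predictive and filtering laws are $\xi_t^\alpha$ and $\pi_t^\alpha$. As in [1], its evidence is
$$
p_T=p_T(y_{1:T}\,|\,\mathcal M^\alpha)=\prod_{t=1}^T\xi_t^\alpha(g_t).
$$
With our normalisation, $p_T\le1$.

### 2.3 Problem statement

We compare the cumulative filtering error with the cumulative size of the disturbances,
$$
E_T=\sum_{t=0}^T\pi_t^\alpha\big(|\cdot-x_t|^2\big),\qquad N_T=\sum_{t=0}^T\big(|e_t|^2+|v_t|^2+dr^2\big).
$$
We will see that $E_T\lesssim N_T/\eta^2$ always holds, so enough process noise is one remedy for model error. The question is whether nudging gives control that does not deteriorate as $\eta\to0$.

## 3 Robustness of nudging schemes

### 3.1 Evidence, accuracy and shadowing

Define the *shadowing cost*
$$
V_T=\min\Big\{\sum_{t=0}^T|z_t-x_t|^2+\sum_{t=1}^T|a_t|^2\ :\ z_t=\alpha_t\big(f_t(z_{t-1})+\eta a_t\big),\ 1\le t\le T\Big\}.
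$$
The initial point $z_0$ is free. Thus $V_T$ is small if *some* orbit of the nudged model follows the truth, even if that orbit is unstable.

**Theorem 3.1.** *Under Assumption 1, for every true path, all data, and all $T\ge1$, $r>0$ and $\eta\in[0,1]$,*
$$
E_T+N_T\ \asymp\ -r^2\log p_T+N_T\ \asymp\ V_T+N_T .
$$

The proof is in Appendix A. By (1), the true path satisfies
$$
x_t=\alpha_t\big(f_t(x_{t-1})+\varepsilon_t\big),\qquad \varepsilon_t:=e_t-\gamma M^{-1}C^{\mathsf T}v_t. \tag{2}
$$
For $\eta>0$, the choice $z=x$, $a=\varepsilon/\eta$ therefore gives
$$
V_T\lesssim N_T/\eta^2. \tag{3}
$$

**Remark 1.** Theorem 3.1 supports the use of the evidence in [1] as a measure of accuracy, but only up to constants and the term $N_T$. The comparison of two posteriors through the difference of their evidences in [1, Remark 4] cannot hold in general. If the likelihoods are even, a model and its image under $x\mapsto-x$ have the same evidence and can have different posteriors.

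### 3.2 Amplification of small errors

Let $A_t=Df_t(x_{t-1})$ and $\mathcal R_t(u)=f_t(x_{t-1}+u)-f_t(x_{t-1})-A_tu$. Suppose that
$$
|\mathcal R_t(u)-\mathcal R_t(u')|\le L_2\max(|u|,|u'|)\,|u-u'|\qquad\text{for all }t,u,u'. \tag{4}
$$
This holds for some $L_2$ if the $Df_t$ are uniformly Lipschitz on balls of a fixed radius around the true states. Define $\mathcal L:(\mathbb R^d)^{T+1}\to(\mathbb R^d)^T$ by
$$
(\mathcal Lu)_t=M^{-1}u_t-A_tu_{t-1}.
$$
Let $m_T^2>0$ be the smallest eigenvalue of $\mathcal L\mathcal L^{\mathsf T}$, and put
$$
\kappa^2=m_T^2+\eta^2,\qquad J_T=\big\langle\varepsilon,(\mathcal L\mathcal L^{\mathsf T}+\eta^2I)^{-1}\varepsilon\big\rangle .
$$
The quantity $J_T$ is the value of a regularised least-squares shadowing problem, cf. [16].

**Theorem 3.2.** *Let Assumption 1 and (4) hold. There is $c>0$, depending only on $L$ and $\|M^{-1}\|$, such that $L_2\|\varepsilon\|_\infty\le c\kappa^6$ implies $J_T/2\le V_T\le4J_T$. In that case*
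$$
E_T+N_T\asymp J_T+N_T\lesssim\Big(1+\frac1{m_T^2+\eta^2}\Big)N_T .
$$
*The last factor is sharp. One can add constant vectors to the maps $f_t$ so that, for $v=0$, $\bar x_0=x_0$ and all small $r$, the reverse inequality holds up to a constant.*

The proof is in Appendix B. For worst-case errors, a nudge that opens a gap $m_T$ thus acts like process noise of size $m_Tr$. If the matrices $MA_t$ have an exponential dichotomy, then $\inf_Tm_T>0$. The bound is then uniform in $T$ and in $\eta\in[0,1]$.

### 3.3 The Lyapunov exponent criterion

Many chaotic systems have no uniform dichotomy. For them we consider the error at a typical time, in a small-noise limit.

**Assumption 2.** All the sequences below are indexed by $t\in\mathbb Z$, and are jointly stationary and ergodic.

i) The map $f$ satisfies Assumption 1. It is $C^1$ near a compact set $\Lambda$, on which $Df$ is invertible. The signal obeys $x_t=f(x_{t-1})\in\Lambda$, and $\mu$ is the law of $x_0$.

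ii) The observation errors are $v_t=r\nu_t$, with $\mathbb E|\nu_0|^2<\infty$.

iii) The model uses $f_t=f+rh_t^r$. The maps $h_t^r$ have a common deterministic Lipschitz constant $L'$, and $h_t^r(x_{t-1})\to b_t$ almost surely and in $L^2$ as $r\to0$.

Part iii) covers unmodelled forcing, $h_t^r\equiv b_t$. It also covers parameter errors of order $r$ in a smooth family with bounded derivatives.

The *conditional Lyapunov exponents* are the Lyapunov exponents of
$$
B_t=M\,Df(x_{t-1}).
$$
They depend only on $f$, $\mu$, $C$ and $\gamma$. For $\eta\in(0,1]$ and $R>0$, define
$$
\Upsilon(\eta,R)=\lim_{r\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\,\pi_t^\alpha\big(\{x:|x-x_t|>Rr\}\big).
$$
Appendix C shows that this limit exists, and that it is unchanged if $\limsup$ is replaced by $\liminf$.

**Definition 1.** The step $\gamma$ is *robust* for the signal if
$$
\lim_{R\to\infty}\ \sup_{0<\eta\le1}\Upsilon(\eta,R)=0
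$$
for all observation and model errors allowed by Assumption 2.

We call the signal a *sampled flow* if, near $\Lambda$, $f$ is the time-$\tau$ map of a smooth vector field $F$, and $F(x_0)\ne0$ almost surely.

**Theorem 3.3.** *Under Assumption 2, the step $\gamma$ is robust if and only if no conditional Lyapunov exponent is zero. Moreover,*
$$
\lim_{\eta\to0}\Upsilon(\eta,R)=1\qquad\text{for every }R \tag{5}
$$
*in each of the following cases.*

*(a) Some conditional exponent is zero, and the $b_t$ are i.i.d. $\mathcal N(0,I)$, independent of $(x,\nu)$.*

*(b) The signal is a sampled flow, $\gamma=0$, the zero exponent is simple, and $b_t=F(x_t)$.*

The proof is in Appendices C and D. Case (b) is the deterministic error of a model that integrates the correct vector field for time $\tau+r$. In both cases the limiting filter still has a spread of order $r$. It is its centre that is wrong.

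### 3.4 Weak nudging

For a sampled flow, $Df(x_{t-1})F(x_{t-1})=F(x_t)$. The sequence $|F(x_t)|$ is positive and stationary, so zero is a Lyapunov exponent. Hence **$\gamma=0$ is not robust for any sampled flow satisfying Assumption 2.**

**Corollary 3.4.** *Let Assumption 2 hold with $C=I$, and let $\chi_1\ge\dots\ge\chi_d$ be the Lyapunov exponents of $(f,\mu)$. Then $\gamma$ is robust if and only if $|1-\gamma|\ne e^{-\chi_i}$ for all $i$. In particular, every sufficiently small $\gamma>0$ is robust.*

*Proof.* The conditional exponents are $\chi_i+\log|1-\gamma|$. ∎

By comparison, the synchronisation criterion is $|1-\gamma|<e^{-\chi_1}$. The corollary also shows that nudging can do harm. If $\chi_i>0$, the step $\gamma=1-e^{-\chi_i}$ is not robust, even when $\gamma=0$ is.

For partial observations, suppose that $\Lambda$ is a hyperbolic set of the flow. This means that $F\neq0$ on $\Lambda$ and there is a continuous invariant splitting $E^s\oplus\mathbb RF\oplus E^u$, with $E^s$ uniformly contracted and $E^u$ uniformly expanded. Let $\omega(x)$ be the vector orthogonal to $E^s\oplus E^u$ with $\omega\cdot F=1$, and put
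$$
q=\int(C\omega)\cdot(CF)\,d\mu .
$$

**Corollary 3.5.** *Let Assumption 2 hold for a sampled flow on a hyperbolic set. If $q\ne0$, every sufficiently small $\gamma>0$ is robust. For a scalar observation $C=w^{\mathsf T}$, the condition $q\neq0$ holds for almost every unit vector $w$.*

*Proof.* The splitting is dominated. It therefore persists, and varies continuously, under uniformly small perturbations of the matrices $Df(x)$ [17, Appendix B]. For small $\gamma$, the outer bundles of $M\,Df$ remain contracted and expanded. The middle one is spanned by a field $F_\gamma$ with $\omega\cdot F_\gamma=1$, and $F_\gamma\to F$ uniformly.

Write $M\,Df(x)F_\gamma(x)=\sigma_\gamma(x)F_\gamma(f(x))$. Pair this with $\omega(f(x))$ and use $Df(x)^{\mathsf T}\omega(f(x))=\omega(x)$. This gives
$$
\sigma_\gamma=1-\gamma\,\big[(C\omega)\cdot(CF)\big]\circ f+o(\gamma)
$$
uniformly on $\Lambda$. The middle exponent is $\int\log|\sigma_\gamma|\,d\mu=-\gamma q+o(\gamma)$, which is nonzero for small $\gamma>0$. Theorem 3.3 applies.

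For $C=w^{\mathsf T}$, $q$ is the quadratic form of $\int\omega F^{\mathsf T}d\mu$ evaluated at $w$. This matrix has trace one, so the form does not vanish identically. ∎

## 4 Examples

### 4.1 A linear-Gaussian model

Take $f_t(x)=Ax$ with $A=\operatorname{diag}(2,1)$, and $C=(1,1)/\sqrt2$. The pair is observable, so Assumption 1 holds. In this example neither nudging nor the Bayesian update works alone, but their combination does.

The characteristic polynomial of $MA$ is
$$
\zeta^2-(3-\tfrac32\gamma)\zeta+2(1-\gamma).
$$
Its values at $1$ and $-1$ are $-\gamma/2$ and $6-\tfrac72\gamma$.

- *Nudging alone.* There is an eigenvalue larger than one for every $\gamma$, so the nudged dynamics never synchronises.

- *The Bayesian update alone.* Let $\gamma=\eta=0$ and $e_t=(0,\delta)$. The second coordinate of $z_t-x_t$ has slope $-\delta$ for every orbit $z$, so $V_T\gtrsim\delta^2T^3$. By Theorem 3.1, $E_T/T\to\infty$ for bounded observation errors.

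- *Both.* For $\gamma\in(0,1)$, no eigenvalue has modulus one. Solve $u_t=MAu_{t-1}-M\varepsilon_t$ forwards on the stable space and backwards on the unstable space. This gives $V_T\le c_\gamma N_T$. Hence $E_T\le c'_\gamma N_T$ for all paths, all data and all $\eta\in[0,1]$.

### 4.2 Lorenz 63 model

Let $\Phi_\tau$ be the flow of
$$
\dot x^1=\theta_1(x^2-x^1),\qquad \dot x^2=\theta_2x^1-x^2-x^1x^3,\qquad \dot x^3=x^1x^2-\theta_3x^3,
$$
where superscripts denote coordinates, $\theta_1,\theta_2>0$ and $\theta_3\ge1$. Let $f$ be $\Phi_\tau$ preceded by coordinatewise clipping to a cube whose interior contains the global attractor. Then $f$ is globally Lipschitz and equals $\Phi_\tau$ near the attractor. Let $\mu$ be any ergodic measure on the attractor that is not concentrated at an equilibrium.

With full observation, Corollary 3.4 applies for every $\tau$. The step $\gamma=0$ is not robust, and all small positive steps are. The next statement concerns the observation of the first coordinate, as in [1]. It is a form of the squeezing property of [8].

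**Proposition 4.1.** *Let $C=(1,0,0)$. There are $\tau_0,c_0>0$ with $c_0\tau_0<1$ such that the following holds for $\tau\le\tau_0$. Assumption 1 holds, and $\gamma=0$ is not robust. For $c_0\tau\le\gamma<1$, the model $f_t=f$ satisfies $E_T\le cN_T$ for all paths, all data and all $\eta\in[0,1]$, with $c$ independent of $T$, $r$ and $\eta$.*

*Proof.* Consider two solutions that start in the cube. Let $a$ be the absolute difference of their first coordinates, and $w$ the Euclidean distance between their last two. Both solutions stay in a fixed bounded set up to time $1$. The rotation terms cancel in the equation for $w^2$, which leaves
$$
\dot a\le\theta_1w,\qquad \dot w\le-w+ka
$$
for a constant $k>0$. For small $\tau$ it follows that
$$
a(\tau)\le(1+\tau)a(0)+2\theta_1\tau w(0),\qquad w(\tau)\le(1-\tau/2)w(0)+2k\tau a(0).
$$
Clipping increases neither $a$ nor $w$, and $M$ multiplies $a$ by $1-\gamma$. If $(2+16\theta_1k)\tau\le\gamma<1$, then $Mf$ contracts the norm $a+8\theta_1w$ by the factor $1-\tau/4$.

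This gives Assumption 1, which does not involve $\gamma$, and so Section 3.4 applies to $\gamma=0$. By (2), the uncontrolled nudged orbit started at $x_0$ gives $V_T\le cN_T$. Theorem 3.1 completes the proof. ∎

## 5 Conclusions

For the models considered here, the evidence of a nudged SSM and the accuracy of its filter are governed by the same shadowing problem. In the ergodic small-noise regime, robustness is equivalent to the absence of a zero conditional Lyapunov exponent. Steps far too weak to synchronise a chaotic system can therefore be enough.

The results have several limits. They concern the exact filter and not its particle approximations. Theorem 3.3 takes $r\to0$ before $\eta\to0$. The statements that are uniform in $\eta$ at fixed $r$ require a bound on $V_T$ or a gap $m_T$. Finally, for partially observed flows that are not hyperbolic, we have not proved that a weak nudge removes the zero exponent.

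## Appendix A. Proof of Theorem 3.1

Put $\ell_0=0$ and $\ell_t=-\log\xi_t^\alpha(g_t)\ge0$, so that $-\log p_T=\sum_{t\le T}\ell_t$. Let $\Pi_t$ be the law of $(X_0,W_{1:t})$ reweighted by $p_t^{-1}\prod_{s\le t}g_s(X_s)$. Under $\Pi_t$, the state $X_t$ has law $\pi_t^\alpha$. Define
$$
H_0=\frac{|X_0-\bar x_0|^2}{4r^2},\qquad H_s=\frac{|y_s-CX_s|^2}{2r^2}+\frac{|W_s|^2}4 .
$$

### A.1 Preliminary results

**Lemma A.1.** *There is a constant $c_1\lesssim1$ such that, for all $t$,*
$$
\log\pi_t^\alpha\Big(\exp\frac{|\cdot-x_t|^2}{c_1r^2}\Big)\le\sum_{s=0}^t\rho^{t-s}\Big(\ell_s+d+\frac{|e_s|^2+|v_s|^2}{r^2}\Big).
$$

*Proof.* The factor $e^{H_s}$ cancels $g_s(X_s)$, and $\mathbb Ee^{|W_s|^2/4}=2^{d/2}$. Hence, for $0\le k\le t$,
$$
\log\Pi_t\Big(\exp\sum_{s=k}^tH_s\Big)=\sum_{s=k}^t\Big(\ell_s+\frac d2\log2\Big). \tag{6}
$$
The weights $w_0=\rho^t$ and $w_k=(1-\rho)\rho^{t-k}$, $1\le k\le t$, satisfy $\sum_{k\le s}w_k=\rho^{t-s}$. In particular they sum to one. Hölder's inequality with these weights turns (6) into
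$$
\log\Pi_t\Big(\exp\sum_{s=0}^t\rho^{t-s}H_s\Big)\le\sum_{s=0}^t\rho^{t-s}(\ell_s+d). \tag{7}
$$
Now apply Assumption 1 to $X$ and $x$. By (1),
$$
\Delta_s=\eta rW_s+\gamma M^{-1}C^{\mathsf T}(y_s-CX_s)-e_s,\qquad C(X_s-x_s)=v_s-(y_s-CX_s).
$$
Also $|X_0-x_0|^2\le8r^2H_0+2|e_0|^2$. Thus every realisation satisfies
$$
|X_t-x_t|^2\le c_1\sum_{s=0}^t\rho^{t-s}\big(r^2H_s+|e_s|^2+|v_s|^2\big). \tag{8}
$$
Combining (7) and (8) proves the lemma. ∎

### A.2 Main proof

We prove four inequalities.

*The error is bounded by the evidence.* Apply Jensen's inequality in Lemma A.1 and sum over $t$. This gives $E_T\lesssim-r^2\log p_T+N_T$.

*The evidence is bounded by the error.* By Jensen's inequality and the second part of (1),
$$
r^2\ell_t\le\tfrac12\xi_t^\alpha\big(|y_t-C\,\cdot|^2\big)\lesssim\pi_{t-1}^\alpha\big(|\cdot-x_{t-1}|^2\big)+|e_t|^2+|v_t|^2+dr^2 .
$$
Summing gives $-r^2\log p_T\lesssim E_T+N_T$.

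*The shadowing cost is bounded by the evidence.* By (6) with $k=0$, some realisation satisfies $\sum_{s\le T}H_s\le-\log p_T+d(T+1)$. Use $z=X$ and $a=rW$ in the definition of $V_T$, and sum (8). This gives $V_T\lesssim-r^2\log p_T+N_T$.

*The evidence is bounded by the shadowing cost.* Let $\mathsf P$ be the prior law of $(X_0,W_{1:T})$. For any law $\mathsf Q$, the Gibbs variational inequality gives
$$
-\log p_T\le\mathsf Q\Big(\sum_{t=1}^T\frac{|y_t-CX_t|^2}{2r^2}\Big)+\mathrm{KL}(\mathsf Q\,\|\,\mathsf P). \tag{9}
$$
Let $(z,a)$ attain $V_T$. Put $\sigma=\eta r$ and $\sigma_0=r(2L)^{-T}$, and let $\zeta_t$ be i.i.d. $\mathcal N(0,I)$. Under $\mathsf Q$, take $X_0=z_0+\max(\sigma,\sigma_0)\zeta_0$, and choose $W$ as follows.

- If $\sigma\le\sigma_0$, take $W_t=a_t/r+\zeta_t$. Since $\alpha_t$ is $1$-Lipschitz, the $L^2(\mathsf Q)$ norm of $X_t-z_t$ is at most $(t+1)L^t\sigma_0\sqrt d\le r\sqrt d$.

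- If $\sigma>\sigma_0$, take $W_t=a_t/r+\zeta_t+\big(f_t(z_{t-1})-f_t(X_{t-1})\big)/\sigma$. Then $X_t=z_t+\sigma M\zeta_t$ for $t\ge1$. The last term in $W_t$ has second moment at most $L^2d$.

In both cases $\mathsf Q(|X_t-z_t|^2)\le dr^2$. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\frac{|z_0-\bar x_0|^2}{2r^2}+dT\log(2L)+\sum_{t=1}^T\Big(\frac{|a_t|^2}{r^2}+L^2d\Big).
$$
Substituting in (9) yields $-r^2\log p_T\lesssim V_T+N_T$. ∎

## Appendix B. Proof of Theorem 3.2

Put $u=z-x$ and $\mathcal R(u)_t=\mathcal R_t(u_{t-1})$. By (2), the constraint in $V_T$ is
$$
\mathcal Lu-\eta a=\mathcal R(u)-\varepsilon. \tag{10}
$$
The matrix $\mathcal H=\mathcal L\mathcal L^{\mathsf T}+\eta^2I$ is block tridiagonal. Its spectrum lies in $[\kappa^2,\bar h]$, where $\bar h=(\|M^{-1}\|+L)^2+1$. As in the theory of banded inverses [18], expand
$$
\mathcal H^{-1}=\bar h^{-1}\sum_{k\ge0}(I-\mathcal H/\bar h)^k .
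$$
The $k$th power has block bandwidth $k$, so its operator norm for $\|\cdot\|_\infty$ is at most $\sqrt{2k+1}\,(1-\kappa^2/\bar h)^k$. Summing, we find $c_2$, depending only on $\bar h$, such that
$$
\|\mathcal H^{-1}\phi\|_\infty+\|\mathcal L^{\mathsf T}\mathcal H^{-1}\phi\|_\infty\le c_2\kappa^{-3}\|\phi\|_\infty. \tag{11}
$$

*Upper bound.* The pair $(u,a)=(\mathcal L^{\mathsf T}\mathcal H^{-1}\phi,\,-\eta\mathcal H^{-1}\phi)$ solves $\mathcal Lu-\eta a=\phi$. Its squared norm is $\langle\phi,\mathcal H^{-1}\phi\rangle\le\kappa^{-2}\|\phi\|_2^2$.

Let $\varrho=2c_2\kappa^{-3}\|\varepsilon\|_\infty$. For small $c$, the hypothesis gives $c_2\kappa^{-3}L_2\varrho\le\frac12$ and $\kappa^{-1}L_2\varrho\le\frac12$. By (4) and (11), the map
$$
u\mapsto\mathcal L^{\mathsf T}\mathcal H^{-1}(\mathcal R(u)-\varepsilon)
$$
is then a contraction of the ball $\|u\|_\infty\le\varrho$ into itself. Its fixed point gives a solution of (10) with
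$$
\|(u,a)\|_2\le\sqrt{J_T}+\kappa^{-1}L_2\varrho\|u\|_2\le\sqrt{J_T}+\tfrac12\|u\|_2 .
$$
Hence $V_T\le4J_T$.

*Lower bound.* Let $\lambda=\mathcal H^{-1}\varepsilon$. Then $\|\mathcal L^{\mathsf T}\lambda\|_2^2+\eta^2\|\lambda\|_2^2=J_T$. For small $c$, (11) also gives $L_2\|\lambda\|_\infty\le\frac12$. Pair (10), at a minimiser, with $\lambda$:
$$
J_T=\langle\lambda,\mathcal R(u)\rangle-\langle\mathcal L^{\mathsf T}\lambda,u\rangle+\eta\langle\lambda,a\rangle\le\tfrac12V_T+\sqrt{J_TV_T}\le V_T+\tfrac12J_T .
$$
Hence $V_T\ge J_T/2$. Theorem 3.1 and $J_T\le\kappa^{-2}\|\varepsilon\|_2^2$ now give the displayed estimate.

*Sharpness.* Adding constants to the $f_t$ changes neither $\mathcal L$ nor the constants in the assumptions. Choose them so that $e_{1:T}$ is a small eigenvector of $\mathcal H$ with eigenvalue $\kappa^2$. For $v=0$, $e_0=0$ and small $r$, we have $N_T\le2\|e\|_2^2=2\kappa^2J_T$. ∎

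## Appendix C. The small-noise limit

In Appendices C and D, Assumption 2 is in force and $\gamma$ is fixed. Constants may depend on the objects in that assumption. Those written $c_\eta$ may also depend on $\eta$.

Small-noise approximation of a filter by a Kalman filter is a classical idea; see, for example, [19]. We need a version that holds in long-time average for a misspecified, nudged model.

### C.1 The linearised filter

Put $A_t=Df(x_{t-1})$ and $U_t=(X_t-x_t)/r$. The nudged chain becomes
$$
U_t=M\Big(\frac{f_t(x_{t-1}+rU_{t-1})-x_t}{r}+\eta W_t\Big)+\gamma C^{\mathsf T}\nu_t,
$$
with weights $e^{-|\nu_t-CU_t|^2/2}$. As $r\to0$, the right-hand side converges locally uniformly to that of
$$
U_t=B_tU_{t-1}+Mb_t+\gamma C^{\mathsf T}\nu_t+\eta MW_t. \tag{12}
$$
The Kalman recursion for (12) is
$$
\begin{gathered}
P_t^-=B_tP_{t-1}B_t^{\mathsf T}+\eta^2M^2,\qquad G_t=P_t^-C^{\mathsf T}(I+CP_t^-C^{\mathsf T})^{-1},\\
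P_t=(I-G_tC)P_t^-,\qquad \Psi_t=(I-G_tC)B_t,\\
\beta_t=\Psi_t\beta_{t-1}+\psi_t,\qquad \psi_t=(I-G_tC)(Mb_t+\gamma C^{\mathsf T}\nu_t)+G_t\nu_t .
\end{gathered}
$$
We use the standard identities $G_t=P_tC^{\mathsf T}$, $(I-G_tC)^{-1}=I+P_t^-C^{\mathsf T}C$, and
$$
P_t=\Psi_tP_{t-1}\Psi_t^{\mathsf T}+\eta^2(I-G_tC)M^2(I-G_tC)^{\mathsf T}+G_tG_t^{\mathsf T}. \tag{13}
$$
Write $\Psi_{t,s}=\Psi_t\cdots\Psi_{s+1}$, with $\Psi_{t,t}=I$. A superscript $(n)$ denotes the recursion started from $\beta_{-n}=0$, $P_{-n}=0$.

**Lemma C.1.** *Let $\eta\in(0,1]$. As $n\to\infty$, $(\beta_t^{(n)},P_t^{(n)})$ converges almost surely to a stationary solution $(\beta_t,P_t)$, with*
$$
\beta_t=\sum_{s\le t}\Psi_{t,s}\psi_s. \tag{14}
$$
*The matrix $P_t$ depends only on the signal, is positive definite, and is nondecreasing in $\eta$. The matrices $P_t$, $G_t$, $\Psi_t$ and $(I-G_tC)^{-1}$ are bounded uniformly in $\eta$. There is $\vartheta_\eta<1$ such that $\|\Psi_{t,s}\|\le c_\eta\vartheta_\eta^{t-s}$. All these bounds hold for the recursions $(n)$ as well, uniformly in $n$.*

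*Proof.* For controls $a$, let $u_{-n}=0$ and $u_s=B_su_{s-1}+\eta Ma_s$. The posterior precision of $W$ is the quadratic form $\mathsf q(a)=\sum_{-n<s\le t}(|a_s|^2+|Cu_s|^2)$. Therefore
$$
w^{\mathsf T}P_t^{(n)}w=\max_{\mathsf q(a)\le1}(w\cdot u_t)^2 .
$$
Apply Assumption 1 to the sequences $x+\delta u$ and $x$, and let $\delta\to0$. Since
$$
u_s-A_su_{s-1}=\eta a_s-\gamma M^{-1}C^{\mathsf T}Cu_s,
$$
we obtain $|u_t|^2\lesssim\mathsf q(a)$. So $P_t^{(n)}$ is bounded uniformly in $n$ and $\eta$. The other uniform bounds follow.

The Riccati map is monotone in $P$ and in $\eta$. Thus $P_t^{(n)}$ increases with $n$ to a stationary solution, which is nondecreasing in $\eta$.

The middle term of (13) is at least $c\eta^2I$. Hence, from the first step on, $P_t\ge c\eta^2I$ and $\Psi_tP_{t-1}\Psi_t^{\mathsf T}\le(1-c'\eta^2)P_t$. Iterating gives the exponential bound. Dominated convergence in the series for $\beta_t^{(n)}$ gives (14). ∎

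### C.2 Convergence in long-time average

Let $\tilde\pi_t$ be the image of $\pi_t^\alpha$ under $x\mapsto(x-x_t)/r$.

**Proposition C.2.** *For each $\eta\in(0,1]$,*
$$
\lim_{r\to0}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,d_{BL}\big(\tilde\pi_t,\mathcal N(\beta_t,P_t)\big)=0 .
$$

*Proof. Step 1: tightness.* We first check that the maps $f_t$ satisfy Assumption 1 uniformly for small $r$. Let $S_n$ be the bracket in Assumption 1 for $f$, and let $\Delta_n$ be the defect for $f_n$. Using $|u_{n-1}|^2\le DS_{n-1}$, we get
$$
S_n\le(\rho+2Dr^2L'^2)S_{n-1}+2|\Delta_n|^2+|Cu_n|^2 .
$$
For small $r$ this gives Assumption 1 with constants $2D$ and $(1+\rho)/2$.

Next, $\limsup_T\mathbb EN_T/T\le cr^2$. Theorem 3.1, (3) and Lemma A.1 imply
$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\log\tilde\pi_t\big(e^{|\cdot|^2/c_1}\big)\le c_\eta .
$$
For $\mathsf R>1$, let $\mathcal P_{\mathsf R}$ be the weakly compact set of laws $\varpi$ with $\varpi(e^{|\cdot|^2/c_1})\le\mathsf R$. By Markov's inequality, the upper time average of $\mathbb P(\tilde\pi_t\notin\mathcal P_{\mathsf R})$ is at most $c_\eta/\log\mathsf R$.

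*Step 2: a finite window.* Let $\mathcal F_n^r\varpi$ be the rescaled filter at time $0$, started from $\varpi$ at time $-n$. Let $\mathcal F_n^0\varpi$ be the corresponding filter for (12).

For fixed $n$, the paths and weights converge locally uniformly as functions of $(U_{-n},W)$. The weights are bounded, and their limit is positive and continuous. Since $\mathcal P_{\mathsf R}$ is tight,
$$
\sup_{\varpi\in\mathcal P_{\mathsf R}}d_{BL}(\mathcal F_n^r\varpi,\mathcal F_n^0\varpi)\to0\qquad\text{almost surely as }r\to0. \tag{15}
$$

*Step 3: forgetting.* Conditioning on $U_{-n}=u$ gives
$$
\mathcal F_n^0\varpi=\int\mathcal N\big(\beta_0^{(n)}+\Psi^{(n)}_{0,-n}u,\,P_0^{(n)}\big)\,\hat\varpi(du),
$$
where $\hat\varpi$ is the posterior law of $U_{-n}$. The innovation at time $s$ is $\iota_s-CB_s\Psi^{(n)}_{s-1,-n}u$, where $\iota_s$ is its value for $u=0$. The innovation covariances are at least $I$ and do not depend on $u$. By Lemma C.1, $\mathbb E|\iota_s|\le c_\eta$, and the coefficient of $u$ decays exponentially in $s+n$. It follows that
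$$
\hat\varpi(du)\propto e^{\,l_n\cdot u-u^{\mathsf T}\Theta_nu/2}\,\varpi(du),\qquad 0\le\Theta_n\le c_\eta I,\qquad \mathbb E|l_n|\le c_\eta .
$$
For $\varpi\in\mathcal P_{\mathsf R}$, bound the normalising constant from below by Jensen's inequality, and use the Gaussian tail of $\varpi$ in the numerator. This bounds $\hat\varpi(|\cdot|)$ by a finite increasing function of $|l_n|$ that depends only on $\mathsf R$ and $\eta$. Since $\|\Psi^{(n)}_{0,-n}\|\to0$, Lemma C.1 yields
$$
\sup_{\varpi\in\mathcal P_{\mathsf R}}d_{BL}\big(\mathcal F_n^0\varpi,\mathcal N(\beta_0,P_0)\big)\to0\qquad\text{in probability as }n\to\infty. \tag{16}
$$

*Step 4: conclusion.* Apply Steps 2 and 3 to the window $[t-n,t]$, on the event $\tilde\pi_{t-n}\in\mathcal P_{\mathsf R}$. By stationarity, the upper time average in the proposition is at most $2c_\eta/\log\mathsf R$ plus the expectations of the suprema in (15) and (16). Let $r\to0$, then $n\to\infty$, then $\mathsf R\to\infty$. ∎

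The mixture $\mathbb E\,\mathcal N(\beta_0,P_0)$ has a density, so it gives no mass to spheres. Consequently
$$
\Upsilon(\eta,R)=\mathbb P\big(|\beta_0+P_0^{1/2}\zeta|>R\big), \tag{17}
$$
where $\zeta\sim\mathcal N(0,I)$ is independent of everything else.

## Appendix D. Proof of Theorem 3.3

The covariance $P_0$ is bounded uniformly in $\eta$. By (17), it suffices to prove two statements. If no exponent vanishes, then $\sup_\eta|\beta_0|<\infty$ almost surely. In cases (a) and (b), $|\beta_0|\to\infty$ in probability as $\eta\to0$. Case (a) then also proves that the condition on the exponents is necessary.

The passage from square summability to exponential decay, used twice below, adapts an idea of Datko [20].

### D.1 No zero exponent

Consider the adjoint equation
$$
\lambda_{s-1}=B_s^{\mathsf T}\lambda_s+\phi_s,\qquad s\in\mathbb Z. \tag{18}
$$
The matrices $B_s$ and their inverses are bounded, so the two-sided multiplicative ergodic theorem applies, together with its tempered estimates [21, Chapters 3 and 4]. As no exponent is zero, the homogeneous equation splits into a part that decays forwards in time and a part that decays backwards.

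More precisely, there are $\chi>0$ and a finite stationary sequence $\Xi_s$, with $\Xi_s\le\Xi_je^{\chi|s-j|}$, that have the following property. Projection at time $s$ onto either part, followed by propagation to time $j$ in its direction of decay, has norm at most $\Xi_se^{-2\chi|s-j|}$.

By variation of constants, and after multiplying $\Xi$ by a constant, every bounded solution of (18) satisfies
$$
|\lambda_j|\le\Xi_j\sum_se^{-\chi|s-j|}|\phi_s|. \tag{19}
$$
Neither $\chi$ nor $\Xi$ depends on $\eta$. Choose $\Xi_*$ with $\mathbb P(\Xi_0\le\Xi_*)>0$, and call a time $j$ *good* if $\Xi_j\le\Xi_*$.

Fix $\eta>0$, a time $t$ and a vector $w$. Put $\lambda_s=\Psi_{t,s}^{\mathsf T}w$ for $s\le t$, and $\lambda_s=0$ for $s>t$. This sequence is bounded by Lemma C.1. It solves (18) with
$$
\phi_s=-B_s^{\mathsf T}C^{\mathsf T}G_s^{\mathsf T}\lambda_s\quad(s\le t),\qquad \phi_{t+1}=w,
$$
and $\phi_s=0$ otherwise. By (13),
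$$
|G_s^{\mathsf T}\lambda_s|^2\le\lambda_s^{\mathsf T}P_s\lambda_s-\lambda_{s-1}^{\mathsf T}P_{s-1}\lambda_{s-1}\qquad(s\le t).
$$
Summing gives $\|\phi\|_2^2\le c|w|^2$, with $c$ independent of $\eta$. Young's convolution inequality and (19) now give a deterministic $c_3>1$, also independent of $\eta$, such that
$$
Q_t:=\sum_{j\le t,\ j\text{ good}}|\lambda_j|^2\le c_3|\lambda_t|^2 .
$$
The same argument applies with $(t,w)$ replaced by $(s,\lambda_s)$. So $Q_s\le c_3|\lambda_s|^2$ for all $s\le t$. At a good time $s$,
$$
Q_{s-1}=Q_s-|\lambda_s|^2\le(1-1/c_3)Q_s .
$$
Take $t=0$, and let $n(s)$ be the number of good times in $(s,0]$. For good $s\le0$ we obtain
$$
\|\Psi_{0,s}\|^2\le c_3(1-1/c_3)^{n(s)} .
$$
By the ergodic theorem, $n(s)/|s|$ has a positive limit as $s\to-\infty$. In particular, the distance from $s$ to the next good time is $o(|s|)$. The factors $\Psi_s$ are uniformly bounded, so $\sup_\eta\|\Psi_{0,s}\|$ decays exponentially as $s\to-\infty$, almost surely.

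Finally, $\sup_\eta|\psi_s|\le c(|b_s|+|\nu_s|)$, which grows subexponentially almost surely. By (14), $\sup_\eta|\beta_0|<\infty$. This proves robustness.

### D.2 A zero exponent: case (a)

As $\eta\downarrow0$, $P_t$ decreases to a bounded stationary solution $P_t^0$ of the Riccati recursion with $\eta=0$. The matrices $G_t$ and $\Psi_t$ converge to the corresponding $G_t^0$ and $\Psi_t^0$. We claim that
$$
S_t:=\sum_{s\le t}\|\Psi^0_{t,s}\|^2=\infty\qquad\text{almost surely}. \tag{20}
$$

Suppose not. Then $\mathbb P(S_0\le c_4)>0$ for some $c_4>1$. Now call $s$ good if $S_s\le c_4$. For $\lambda_s=(\Psi^0_{t,s})^{\mathsf T}w$, the sums $Q_s=\sum_{j\le s}|\lambda_j|^2$ satisfy $Q_s\le c_4|\lambda_s|^2$ at good times. So $Q_{s-1}\le(1-1/c_4)Q_s$ at good times, and $Q_{s-1}\le Q_s$ at all times. By the ergodic theorem, $\|\Psi^0_{t,s}\|$ decays exponentially as $s\to-\infty$, for every $t$.

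Since zero is an exponent, there is a nonzero solution of $\omega_{s-1}=B_s^{\mathsf T}\omega_s$ with $|s|^{-1}\log|\omega_s|\to0$ as $s\to-\infty$. The noiseless Riccati recursion reads $P_s^0=\Psi_s^0P_{s-1}^0B_s^{\mathsf T}$. Hence
$$
P_t^0\omega_t=\Psi^0_{t,s}P_s^0\omega_s\longrightarrow0\qquad(s\to-\infty).
$$
Thus $P_t^0\omega_t=0$ for every $t$, and $(G_t^0)^{\mathsf T}\omega_t=CP_t^0\omega_t=0$. It follows that $\omega_{t-1}=(\Psi_t^0)^{\mathsf T}\omega_t$. But then $\omega_s=(\Psi^0_{0,s})^{\mathsf T}\omega_0$ decays exponentially, which is a contradiction. This proves (20).

By Fatou's lemma, $\sum_{s\le0}\|\Psi_{0,s}\|^2\to\infty$ almost surely as $\eta\to0$. Given $(x,\nu)$, the vector $\beta_0$ in (14) is Gaussian. The matrices $(I-G_sC)M$ have uniformly bounded inverses, so the trace of its covariance is at least $c\sum_{s\le0}\|\Psi_{0,s}\|^2$. The largest conditional variance therefore tends to infinity, and $|\beta_0|\to\infty$ in probability.

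### D.3 A wrong clock: case (b)

Here $B_t=A_t$, and the Oseledets space of the zero exponent is $\mathbb RF(x_t)$. Let $\omega_t$ be orthogonal to the other Oseledets spaces, with $\omega_t\cdot F(x_t)=1$. This sequence is stationary and satisfies $A_t^{\mathsf T}\omega_t=\omega_{t-1}$.

The identity $P_t^--P_t=G_t(I+CP_t^-C^{\mathsf T})G_t^{\mathsf T}$, at $\eta=0$, gives
$$
\omega_{t-1}^{\mathsf T}P^0_{t-1}\omega_{t-1}-\omega_t^{\mathsf T}P_t^0\omega_t\ge|(G_t^0)^{\mathsf T}\omega_t|^2 .
$$
A stationary monotone sequence is almost surely constant. Hence $(G_t^0)^{\mathsf T}\omega_t=0$, and $G_t^{\mathsf T}\omega_t\to0$ as $\eta\to0$. The recursion for the mean gives
$$
\omega_t\cdot\beta_t=\omega_{t-1}\cdot\beta_{t-1}+1+(G_t^{\mathsf T}\omega_t)\cdot\big(\nu_t-C(A_t\beta_{t-1}+b_t)\big). \tag{21}
$$

Let $\mathcal E_t=\{|\beta_t|\le R,\ |\omega_t|\le R\}$, and fix an integer $n>2R^2$. On $\mathcal E_0$, the vectors $\beta_1,\dots,\beta_n$ are bounded by a finite random variable that does not depend on $\eta$. So on this event (21) gives
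$$
\omega_n\cdot\beta_n-\omega_0\cdot\beta_0=n+o(1).
$$
On $\mathcal E_0\cap\mathcal E_n$ the left-hand side is at most $2R^2$. Therefore $\mathbb P(\mathcal E_0\cap\mathcal E_n)\to0$ as $\eta\to0$.

For any $k$, the events $\mathcal E_n,\mathcal E_{2n},\dots,\mathcal E_{kn}$ thus have equal probability and asymptotically negligible pairwise intersections. Hence $\limsup_{\eta\to0}\mathbb P(\mathcal E_0)\le1/k$, and so $\mathbb P(\mathcal E_0)\to0$. Since $R$ is arbitrary and $|\omega_0|$ is finite, $|\beta_0|\to\infty$ in probability. This proves (5) in case (b) and completes the proof. ∎

## References

1. F. González, Ö. D. Akyildiz, D. Crisan, J. Míguez. Nudging state-space models for Bayesian filtering under misspecified dynamics. arXiv:2411.00218.
2. Ö. D. Akyildiz, J. Míguez. Nudging the particle filter. *Stat. Comput.* 30 (2020).
3. F. González, Ö. D. Akyildiz, D. Crisan, J. Míguez. An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378.
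4. P. Del Moral, M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.
5. P. Chigansky, R. van Handel. Model robustness of finite state nonlinear filtering over the infinite time horizon. *Ann. Appl. Probab.* 17 (2007).
6. D. Sanz-Alonso, A. M. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. *SIAM/ASA J. Uncertain. Quantif.* 3 (2015).
7. L. M. Pecora, T. L. Carroll. Synchronization in chaotic systems. *Phys. Rev. Lett.* 64 (1990).
8. K. Hayden, E. Olson, E. S. Titi. Discrete data assimilation in the Lorenz and 2D Navier–Stokes equations. *Physica D* 240 (2011).
9. W. Li, D. Sanz-Alonso. Continuous data assimilation with learned surrogate dynamics. arXiv:2606.00480.
10. R. J. Fitzgerald. Divergence of the Kalman filter. *IEEE Trans. Automat. Control* 16 (1971).
11. C. E. de Souza, M. R. Gevers, G. C. Goodwin. Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices. *IEEE Trans. Automat. Control* 31 (1986).
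12. P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31 (1993).
13. M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, C. K. R. T. Jones. Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. arXiv:1604.02578.
14. C. Grudzien, A. Carrassi, M. Bocquet. Asymptotic forecast uncertainty and the unstable subspace in the presence of additive model error. arXiv:1707.08334.
15. D. A. Allan, J. B. Rawlings. Robust stability of full information estimation. *SIAM J. Control Optim.* 59 (2021).
16. Q. Wang, R. Hu, P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *J. Comput. Phys.* 267 (2014).
17. C. Bonatti, L. J. Díaz, M. Viana. *Dynamics Beyond Uniform Hyperbolicity.* Springer, 2005.
18. S. Demko, W. F. Moss, P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43 (1984).
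19. J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51 (1991).
20. R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* 3 (1972).
21. L. Arnold. *Random Dynamical Systems.* Springer, 1998.
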